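# How Often Can LIME Change Its Mind? An Analysis of the Bandwidth for Text Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** LIME explains a prediction on a text by giving a coefficient to each word. These coefficients depend on a bandwidth chosen by the user, and a word can count for the prediction at one bandwidth and against it at another. We ask how many times this can happen. For a document with $d$ distinct words, the maximal number of reversals between $\epsilon$ and $-\epsilon$ is asymptotic to $2\log d/T(\epsilon)$, where $T$ is determined by an oscillating series of Hardy. For small $\epsilon$, this is $\frac{4}{\pi^2}\log\frac1\epsilon\,\log d$. The top of the explanation is much less constrained: about $0.958\,\epsilon^{-1/2}\log d$ different words, and no more, can each lead by a small margin $\epsilon$. For decision trees, the depth takes the place of $d$. For linear models, the number of reversals with a given margin is bounded independently of $d$, even though two words can swap $d-2$ times, the maximum for any model.

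## 1 Introduction

Text classifiers are often too complex to be inspected directly, and their users rely on post-hoc explanations instead. Such an explanation is supposed to describe the model. It also depends on the settings of the method that produced it, and whoever controls these settings has some control over what it says.

In this paper we study LIME (Ribeiro et al., 2016) for text data. LIME deletes random words from a document, queries the model, and fits a weighted linear surrogate. The weights depend on a *bandwidth* $\nu$. Mardaoui and Garreau (2021) computed the limit of the surrogate for a large number of samples. In their Figure 4, they also exhibit a word whose coefficient is negative at $\nu\approx0.1$ and positive for $\nu>0.2$.

This picture raises a question: could the same word change sign again, and how many times? More generally, **how many conflicting explanations of one prediction can be obtained by changing only the bandwidth?** Tiny oscillations around zero are of little concern, so we mostly count changes with a margin $\epsilon$, for models with values in $[0,1]$.

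**Contributions.**

- We find the **maximal number of sign reversals** of a coefficient, and of swaps between two words, with the exact leading constant. The result holds for fixed margins and for margins as small as $\exp(-d^{o(1)})$.
- We show that the **number of words that can be made to lead** the explanation obeys a different law, of order $\epsilon^{-1/2}\log d$, and we find its constant for small $\epsilon$.
- For decision trees and forests, we prove the same reversal law with **the depth in place of $d$**.
- For linear models, we show that **two words can swap at any $d-2$ prescribed bandwidths**, while only $O(\log^2(3/\epsilon))$ swaps can have margin $\epsilon$.

**Related work.** The closest work is that of Mardaoui and Garreau (2021), whose setting we adopt. For tabular data, Garreau and von Luxburg (2020a,b) showed that some bandwidths cancel a coefficient. Lin et al. (2023) relate the small bandwidth limit to leave-one-out. Sensitivity to hyperparameters has been examined by Bansal et al. (2020), Visani et al. (2020), Zhao et al. (2021) and Gaudel et al. (2022). Bordt et al. (2022) discuss the freedom it gives to an adversarial provider of explanations. In voting theory, Saari and Sieberg (2001) study the rankings obtained by varying the power index. To our knowledge, the number of reversals or leaders along the bandwidth path of LIME has not been determined before.

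Several of our tools are classical. Lemma 1 rewrites the formula of Mardaoui and Garreau in a form familiar from least square values (Ruiz et al., 1998). Comparison with a square wave is Kolmogorov's method, used for variation-diminishing kernels as in Pinkus (1985). The square wave itself leads to the series of Hardy (1907). The role of the Gamma function in the resolution of the Laplace transform is described by McWhirter and Pike (1978).

## 2 LIME for text data

### 2.1 Sampling and weights

Fix a document $\xi$ with $d\ge3$ distinct words. LIME draws $s$ uniformly in $\{1,\dots,d\}$ and deletes a uniform set of $s$ words. The vector $z\in\{0,1\}^d$ marks the words that remain, and $t=s/d$ is the deletion rate. The resulting document $x$ receives the weight

$$\pi=e^{-\tau u(t)},\qquad u(t)=\bigl(1-\sqrt{1-t}\bigr)^2,\qquad \tau=\frac1{2\nu^2}.$$

We write $u_s=u(s/d)$ and use $\tau$ and $\nu$ interchangeably.

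The model $f$ acts on the normalized TF-IDF vector $\phi(x)$. For nonempty $x$, this vector is obtained from $\phi(\xi)$ by zeroing the deleted coordinates and rescaling to unit Euclidean norm. For empty $x$ it is zero. Set $F(z)=f(\phi(x))$. Since the support of $\phi(x)$ determines $z$, every function $F$ comes from some model. Unless stated otherwise, $F$ takes values in $[0,1]$.

### 2.2 Surrogate model

Without regularization or feature selection, the coefficients returned by LIME converge in probability, as the number of samples grows, to

$$\beta(\tau)=\arg\min_{\beta\in\mathbb R^{d+1}}\mathbb E\Bigl[\pi\bigl(F(z)-\beta_0-\textstyle\sum_j\beta_jz_j\bigr)^2\Bigr]$$

(Mardaoui and Garreau, 2021, Theorem 1). We study this limit, so none of the changes counted below is due to sampling noise.

### 2.3 Reversals and leaders

**Definition 1 (Reversals, swaps, leaders).** A real function has $n$ *reversals with margin* $\epsilon$ on an interval if there are $n+1$ increasing points of the interval at which it has alternating signs and absolute value at least $\epsilon$. A *swap* of words $j$ and $k$ is a reversal of $\beta_j-\beta_k$. Word $j$ *leads with margin* $\epsilon$ at $\tau$ if $\beta_j(\tau)\ge\beta_k(\tau)+\epsilon$ for every other word $k$.

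Let $N(d,\epsilon)$ be the largest number of reversals of a word's coefficient on $(0,\infty)$, over all models. Let $N'(d,\epsilon)$ be the largest number of swaps of a pair. Let $\mathrm{Top}(d,\epsilon)$ be the largest number of distinct words that lead at some bandwidth, for a single model. Throughout, $0<\epsilon<1$ and $L=\log(3/\epsilon)$.

## 3 Main results

### 3.1 Number of reversals

The answer involves a smoothed square wave.

**Definition 2 (Critical half-period).** Set $K(v)=\exp(v-e^v)$ and $\mathrm{sq}_T(v)=(-1)^{\lfloor v/T\rfloor}$. Define

$$H_T(y)=(K*\mathrm{sq}_T)(y)=\sum_{k\in\mathbb Z}(-1)^k\Bigl(e^{-e^{y-(k+1)T}}-e^{-e^{y-kT}}\Bigr),\qquad A(T)=\max_y|H_T(y)|.$$

The map $A$ is an increasing bijection from $(0,\infty)$ to $(0,1)$ (Lemma 4). We denote its inverse by $T(\epsilon)$.

For $T=\log2$, this periodic function is the one behind Hardy's observation that $x-x^2+x^4-x^8+\cdots$ has no limit as $x\uparrow1$.

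**Theorem 1 (Number of reversals).** *Let $d\to\infty$. Let $\epsilon=\epsilon_d$ be bounded away from $1$ and satisfy $\log L=o(\log d)$. Then*

$$N(d,\epsilon)\sim N'(d,\epsilon)\sim\frac{2\log d}{T(\epsilon)}.$$

*If $\epsilon\to0$, the right-hand side is asymptotic to $\frac4{\pi^2}\log\frac1\epsilon\,\log d$. For fixed $\epsilon$, the lower bound is achieved by $\{0,1\}$-valued classifiers.*

Numerically, $T(0.1)\approx1.26$ and $T(0.01)\approx0.76$. Thus **on a long document, a coefficient can swing between $0.1$ and $-0.1$ each time the bandwidth is multiplied by about $1.9$**, and no faster pace can be sustained. Shrinking the margin tenfold only lowers this factor to about $1.46$.

The $\log d$ comes from bandwidths ranging between $1/d$ and $1$. On a fixed range of bandwidths, the length of the document plays no role.

**Proposition 1 (Non-asymptotic bounds).** *There is a universal constant $C$ such that $N(d,\epsilon)$ and $N'(d,\epsilon)$ are at most $CL\log(dL)$. On a range $\nu_1\le\nu\le\nu_2$, there are at most $CL\log(2L\nu_2/\nu_1)$ reversals of a coefficient, or swaps of a pair, with margin $\epsilon$.*

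### 3.2 Number of leaders

Users mostly look at the top of an explanation. Let $a_1<1<a_2$ be the unique positive numbers such that

$$a_1e^{-a_1}=a_2e^{-a_2},\qquad(1-a_1)(a_2-1)=1,$$

and set $\kappa=(a_2-a_1)a_1e^{-a_1}\approx0.459$.

**Theorem 2 (Number of leaders).** *There is a universal constant $C$ such that, for every fixed $\epsilon$,*

$$(1-C\sqrt\epsilon)\sqrt{\frac{2\kappa}\epsilon}\le\liminf_{d\to\infty}\frac{\mathrm{Top}(d,\epsilon)}{\log d}\le\limsup_{d\to\infty}\frac{\mathrm{Top}(d,\epsilon)}{\log d}\le\sqrt{\frac{2\kappa}\epsilon}.$$

*The lower bound is achieved by $\{0,1\}$-valued classifiers. If words are ranked by $|\beta_j|$, the lower bound still holds, and the upper bound holds with $2\kappa$ in place of $\kappa$.*

Here $\sqrt{2\kappa}\approx0.958$. The dependence on the margin is polynomial, whereas it was logarithmic in Theorem 1. So **the leader can change far more often than any two words can swap**.

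### 3.3 Sketch of the proofs

Each coefficient is an average, over $s$, of the effect of its word when $s$ words are deleted, plus an offset common to all words. For $1\ll\tau\ll d^2$, the offset vanishes and the average becomes a convolution with $K$ in the variable $\log\tau$. This range has length $2\log d$, and the remaining bandwidths contribute lower order terms.

For a fixed margin, Descartes' rule of signs shows that the square wave oscillates fastest. For vanishing margins, the error in the convolution approximation can be much larger than $\epsilon$. We then work with the exact coefficients at complex $\tau$. Rouché's theorem gives the upper bound, and a contour integral gives a matching example.

A new leader does not require any curve to oscillate. It only requires a new curve with enough curvature, which explains the square root in Theorem 2. Complete proofs are in the supplementary material.

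## 4 Reversals for simple models

We now turn to the two classes of models treated by Mardaoui and Garreau.

### 4.1 Decision trees

We consider trees that query the presence of words and have leaves in $[0,1]$. A *forest* is a convex combination of such trees.

**Proposition 2 (Forests).** *(i) Fix $\epsilon$. Over forests of depth at most $D$, the maximal numbers of reversals and of swaps with margin $\epsilon$ are both $(2+o(1))\log D/T(\epsilon)$ as $D\to\infty$, uniformly in $d\ge D$.*

*(ii) For any linear combination of trees of depth at most $D$, the function $\beta_j-\beta_k$ changes sign at most $D-1$ times. If $D\le d-1$, some such combination changes sign at any $D-1$ prescribed bandwidths.*

In particular, **shallow forests remain stable on arbitrarily long documents**.

### 4.2 Linear models

Let $f(\zeta)=\lambda^\top\zeta$. For infinite bandwidth, Mardaoui and Garreau approximate $\beta_j$ by a multiple of $\lambda_j\phi(\xi)_j$, which may suggest a fixed order of the words. Because of the normalization in $\phi$, the exact order can be as unstable as for any model.

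**Proposition 3 (Linear models).** *(i) For any real-valued model, $\beta_j-\beta_k$ changes sign at most $d-2$ times. For $\phi(\xi)$ outside a closed null subset of the positive part of the sphere, and any $d-2$ distinct bandwidths, there is a linear model for which $\beta_1-\beta_d$ changes sign at each of them.*

*(ii) A linear model with $\|\lambda\|\le1$ has at most $CL^2$ reversals of a coefficient, or swaps of a pair, with margin $\epsilon$. The constant $C$ is universal.*

As the word counts vary, the TF-IDF vectors of documents are dense in the positive part of the sphere, so (i) applies to actual documents. By (ii), most of these swaps must be extremely small when $d$ is large.

## 5 Conclusion

We determined how often the bandwidth alone can reverse an explanation of LIME for text data, and how many words it can bring to the top. These are worst-case results about the limit explanation. The extremal models are constructed, and we make no claim about how close trained models come to them.

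We did not determine the number of sign changes of a single coefficient when no margin is imposed, nor the exact constant for leaders ranked by absolute value.

## References

- N. Bansal, C. Agarwal, A. Nguyen. SAM: The sensitivity of attribution methods to hyperparameters. *CVPR*, 2020.
- S. Bordt, M. Finck, E. Raidl, U. von Luxburg. Post-hoc explanations fail to achieve their purpose in adversarial contexts. *FAccT*, 2022.
- D. Garreau, U. von Luxburg. Explaining the explainer: A first theoretical analysis of LIME. *AISTATS*, 2020a.
- D. Garreau, U. von Luxburg. Looking deeper into tabular LIME. arXiv:2008.11092, 2020b.
- R. Gaudel, L. Galárraga, J. Delaunay, L. Rozé, V. Bhargava. s-LIME: Reconciling locality and fidelity in linear explanations. arXiv:2208.01510, 2022.
- G. H. Hardy. On certain oscillating series. *Quart. J. Math.* 38, 1907.
- C. Lin, I. Covert, S.-I. Lee. On the robustness of removal-based feature attributions. arXiv:2306.07462, 2023.
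- D. Mardaoui, D. Garreau. An analysis of LIME for text data. *AISTATS*, 2021.
- J. G. McWhirter, E. R. Pike. On the numerical inversion of the Laplace transform and similar Fredholm integral equations of the first kind. *J. Phys. A* 11, 1978.
- A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.
- G. Pólya, G. Szegő. *Problems and Theorems in Analysis II*. Springer, 1976.
- M. T. Ribeiro, S. Singh, C. Guestrin. "Why should I trust you?" Explaining the predictions of any classifier. *KDD*, 2016.
- L. M. Ruiz, F. Valenciano, J. M. Zarzuelo. The family of least square values for transferable utility games. *Games Econ. Behav.* 24, 1998.
- D. G. Saari, K. K. Sieberg. Some surprising properties of power indices. *Games Econ. Behav.* 36, 2001.
- D. N. Shanbhag, M. Sreehari. On certain self-decomposable distributions. *Z. Wahrsch. Verw. Gebiete* 38, 1977.
- G. Visani, E. Bagli, F. Chesani. OptiLIME: Optimized LIME explanations for diagnostic computer algorithms. arXiv:2006.05714, 2020.
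- X. Zhao, W. Huang, X. Huang, V. Robu, D. Flynn. BayLIME: Bayesian local interpretable model-agnostic explanations. *UAI*, 2021.

---

# Supplementary material

## Organization of the supplementary material

Section A studies $\beta$ as a function of the bandwidth, and Section B contains two ways of counting oscillations. Section C proves Proposition 1 and Theorem 1. Section D proves Theorem 2, and Section E treats simple models.

**Notation.** The letters $c,C$ denote positive universal constants that may change from line to line. We write $\mathbb E_s$ for expectation given $s$, and $b$ for any of the functions $\beta_j$ or $\beta_j-\beta_k$. We let $V$ be the logarithm of a standard exponential variable, so that $V$ has density $K$. Cutting an interval into two pieces loses at most one reversal.

Since $u(t)=t^2/(1+\sqrt{1-t})^2$ and $u'(t)\ge t/2$, we have

$$\frac{t^2}4\le u(t)\le t^2,\qquad u_{s'}-u_s\ge\frac{s'^2-s^2}{4d^2}\quad(s\le s').\tag{1}$$

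We use **Descartes' rule** in the following form (Pólya and Szegő, 1976, Part V, Chapter 1). Let $\mu$ be a nonzero real measure that is either a finite sum of point masses or has a compactly supported step density. Then the number of real zeros of $\tau\mapsto\int e^{-\tau u}d\mu(u)$, counted with multiplicity, is at most the number of sign changes of $\mu$.

## A The study of $\beta(\tau)$

### A.1 Computation of $\beta$

Define two averages,

$$\langle g\rangle_\tau=\frac1{Z_1(\tau)}\sum_{s=1}^{d-1}s(d-s)e^{-\tau u_s}g(s),\qquad [q]_\tau=\frac1{Z_2(\tau)}\sum_{1\le s<s'\le d}(s'-s)^2e^{-\tau(u_s+u_{s'})}q(s,s'),$$

where $Z_1$ and $Z_2$ are the total weights. Set $\bar F(s)=\mathbb E_sF$ and

$$\begin{aligned}\Delta_j(s)&=\mathbb E_s[F\mid z_j=1]-\mathbb E_s[F\mid z_j=0],\\ \Delta_{jk}(s)&=\mathbb E_s[F\mid z_j=1,z_k=0]-\mathbb E_s[F\mid z_j=0,z_k=1],\\ q_F(s,s')&=\bigl(\bar F(s)-\bar F(s')\bigr)/(s'-s).\end{aligned}$$

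For models with values in $[0,1]$, these three functions are bounded by $1$ in absolute value.

**Lemma 1 (Expression of $\beta$).** *For any real-valued $F$,*

$$\beta_j=\Bigl(1-\frac1d\Bigr)\langle\Delta_j\rangle_\tau+[q_F]_\tau,\qquad\beta_j-\beta_k=\langle\Delta_{jk}\rangle_\tau.$$

*Proof.* Work under the law of $z$ reweighted by $\pi$. Let $e_j=z_j-(1-t)$, and let $\bar\beta$ be the mean of $\beta_1,\dots,\beta_d$. The surrogate equals

$$\beta_0+\bar\beta(d-s)+\sum_j(\beta_j-\bar\beta)e_j.$$

The $e_j$ are centered given $s$, so the regression splits into two orthogonal parts. The first gives $\bar\beta=-\mathrm{Cov}(\bar F(s),s)/\mathrm{Var}(s)=[q_F]_\tau$.

Given $s$, we have $\mathbb E_se_j^2=t(1-t)$ and $\mathbb E_se_je_k=-t(1-t)/(d-1)$. The normal equations of the second part are therefore

$$\frac d{d-1}\,\mathbb E[t(1-t)]\,(\beta_j-\bar\beta)=\mathbb E[Fe_j].$$

We conclude using $\mathbb E_s[Fe_j]=t(1-t)\Delta_j(s)$ and $\mathbb E_s[F(e_j-e_k)]=\frac d{d-1}t(1-t)\Delta_{jk}(s)$. ∎

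### A.2 Control at all bandwidths

**Lemma 2 (Uniform estimates).**

*(i) There is a universal $a_0\in(0,\pi/2)$ such that $y\mapsto b(e^y-1)$ is holomorphic near the strip $|\mathrm{Im}\,y|\le a_0$ and bounded by $4$ on it.*

*(ii) For $\tau\ge1$, both $\langle t\rangle_\tau$ and $[t+t']_\tau$ are at most $C(1/d+\tau^{-1/2})$, where $t'=s'/d$.*

*(iii) For $\tau\ge\tau_*:=Cd^2(L+\log d)$, we have $|b(\tau)-b(\infty)|<\epsilon/2$.*

*Proof.* Each average has weights of the form $w_ie^{-\tau E_i}$. Let $E_*$ be the smallest exponent, namely $u_1$ or $u_1+u_2$. Set $Y(\tau)=\sum_iw_ie^{-\tau(E_i-E_*)}$.

For real $\sigma\ge1/2$, put $k=\max(1,d/\sqrt\sigma)$. We claim that $Y(\sigma)$ is within constant factors of $dk^2$ for the first average, and of $k^4$ for the second. By (1), it is at most

$$d\sum_sse^{-(s^2-1)/(4k^2)}\qquad\text{or}\qquad\sum_{s<s'}s'^2e^{-(s^2+s'^2-5)/(4k^2)},$$

which gives the upper bounds. For the lower bounds, keep only the first term if $k\le8$. Otherwise keep the indices at most $k/2\le d/\sqrt2$, for which $\sigma E_i\le1/2$. This proves the claim.

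It follows that $Y(\sigma/2)\le CY(\sigma)$ for $\sigma\ge1$. Let $M(\sigma)$ be the mean of $E_i-E_*$ under the average at $\sigma$. Jensen's inequality gives $e^{\sigma M(\sigma)/2}\le Y(\sigma/2)/Y(\sigma)\le C$. Since also $M\le2$, we obtain

$$M(\sigma)\le\frac C{1+\sigma}\qquad\text{for all }\sigma>-1.$$

Together with (1) and $E_*\le5/d^2$, this proves (ii).

Next, $|Y(\sigma+i\eta)/Y(\sigma)-1|\le|\eta|M(\sigma)\le1/2$ whenever $|\eta|\le c(1+\sigma)$. In this sector, the average of a function bounded by $1$ is holomorphic and bounded by $2$. Lemma 1 gives (i).

Finally, by (1), the terms other than the first have total mass at most $d^4e^{-3\tau/(4d^2)}$ in either average. This gives (iii). ∎

### A.3 Long documents

Call a sequence of pairs $(d,\tau)$ *central* if $|\tau|\to\infty$ and $|\tau|/d^2\to0$. A limit that holds along every central sequence is uniform over $W\le|\tau|\le d^2/W$ as $W\to\infty$.

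For $g$ defined on $\{1,\dots,d-1\}$, let $g^\sharp(v)=g(s)$ when $u_{s-1}<e^{-v}\le u_s$, with $u_0=0$. Let $g^\sharp(v)=0$ when $e^{-v}>u_{d-1}$.

**Lemma 3 (Convolution limit).** *Along a central sequence with $|\arg\tau|\le a<\pi/2$, we have $Z_1\sim2d^3/\tau$ and $Z_2\sim c\,d^4/\tau^2$. If $\tau$ is real, then moreover:*

*(a) under $\langle\cdot\rangle_\tau$, the variable $\log(\tau u_s)$ converges in law to $V$;*

*(b) $\langle g\rangle_\tau=(K*g^\sharp)(\log\tau)+o(1)$, uniformly over $|g|\le1$;*

*(c) $[q_F]_\tau\to0$, uniformly over models.*

*Proof.* Passing to subsequences, assume that $\arg\tau\to\theta$. Put $\rho=2d/\sqrt{|\tau|}$, so that $\rho\to\infty$ and $\rho/d\to0$. For $s=\lceil\rho r\rceil$, we have $|\tau|u_s\to r^2$, and $|\tau|u_s\ge r^2$ by (1). Dominated convergence gives

$$\frac{Z_1}{d\rho^2}\to\int_0^\infty re^{-e^{i\theta}r^2}dr=\frac{e^{-i\theta}}2,\qquad\frac{Z_2}{\rho^4}\to\iint_{0<r<r'}(r'-r)^2e^{-e^{i\theta}(r^2+r'^2)}dr\,dr'=ce^{-2i\theta}.$$

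The last equality follows by scaling and analytic continuation.

Now let $\tau$ be real. Viewed as a step density in $r$, the weights of $\langle\cdot\rangle_\tau$ converge pointwise to $2re^{-r^2}$, hence in $L^1$ by Scheffé's lemma. This gives (a). We also have

$$(K*g^\sharp)(\log\tau)=\int_0^\infty\tau e^{-\tau u}g^\sharp(-\log u)\,du=\sum_sg(s)\bigl(e^{-\tau u_{s-1}}-e^{-\tau u_s}\bigr).$$

These weights have total mass at most $1$. Since $u'(t)\sim t/2$ at $0$, their step density has the same pointwise limit, and (b) follows. Lastly, $|[q_F]_\tau|\le[1/(s'-s)]_\tau=O(1/\rho)$ by the same rescaling. ∎

We record two consequences. First, the ratios $Z_1(\mathrm{Re}\,\tau)/|Z_1(\tau)|$ and $Z_2(\mathrm{Re}\,\tau)/|Z_2(\tau)|$ tend to $1/\cos\theta$ and $1/\cos^2\theta$. Hence for each $a<\pi/2$ there is $C_a\ge1$ such that

$$b\text{ is holomorphic and }|b|\le\frac3{\cos^2a}\quad\text{on }\Bigl\{|\arg\tau|\le a,\ C_a\le|\tau|\le\frac{d^2}{C_a}\Bigr\}.\tag{2}$$

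Second, $V$ has a density, so the distribution functions in (a) converge uniformly. Translates of $\mathrm{sq}_T$ have boundedly many jumps on any fixed compact set. Therefore, along real central sequences and for fixed $T$,

$$\langle\mathrm{sq}_T(-\log u_s)\rangle_\tau=H_T(\log\tau)+o(1).\tag{3}$$

## B The study of oscillations

### B.1 Square waves

**Lemma 4 (Amplitude).** *The map $A$ is a continuous increasing bijection from $(0,\infty)$ to $(0,1)$, and $T(\epsilon)\sim\pi^2/(2\log\frac1\epsilon)$ as $\epsilon\to0$.*

*Proof.* Since $\mathbb Ee^{-i\omega V}=\Gamma(1-i\omega)$, the Fourier series of the square wave gives

$$H_T(y)=\frac4\pi\sum_{k\ge1\text{ odd}}\frac1k\,\mathrm{Im}\Bigl(\Gamma\bigl(1-\tfrac{ik\pi}T\bigr)e^{ik\pi y/T}\Bigr),\qquad|\Gamma(1+i\omega)|^2=\frac{\pi\omega}{\sinh\pi\omega}.$$

Thus $A$ is positive and continuous, and $A(T)\sim4\sqrt{2/T}\,e^{-\pi^2/(2T)}$ as $T\to0$. Also $H_T(T/2)\to1$ as $T\to\infty$.

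For monotonicity we use the self-decomposability of $V$ (Shanbhag and Sreehari, 1977). Let $0<\alpha<1$, and let $X$ be positive $\alpha$-stable and independent of $V$, with $\mathbb Ee^{-wX}=e^{-w^\alpha}$. Then $\mathbb P((e^V/X)^\alpha>w)=e^{-w}$, so $V$ has the law of $\alpha(V-\log X)$. Since $H_T(Ty)=\mathbb E\,\mathrm{sq}_1(y-V/T)$, we get

$$H_{\alpha T}(\alpha Ty)=\mathbb E\,H_T(Ty+\log X).$$

The variable $\log X$ has full support, and $H_T$ is continuous and vanishes somewhere. Hence $A(\alpha T)<A(T)$. ∎

**Lemma 5 (Comparison with a square wave).** *Suppose that $A(T)<\epsilon$, and let $G$ be a step function with $|G|\le1$. On an interval $I$, the function $K*G$ has at most $|I|/T+O_{\epsilon,T}(1)$ reversals with margin $\epsilon$.*

*Proof.* Choose $R$ with $2\mathbb P(|V|>R)<\epsilon-A(T)$. Let $\tilde G$ equal $G-\mathrm{sq}_T$ within distance $R$ of $I$, and zero elsewhere. On $I$,

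$$|K*G-K*\tilde G|\le A(T)+2\mathbb P(|V|>R)<\epsilon.$$

Each reversal of $K*G$ therefore forces a zero of $K*\tilde G$. But $\tilde G\cdot\mathrm{sq}_T\le0$, so $\tilde G$ changes sign at most $(|I|+2R)/T+1$ times. Descartes' rule applies because $(K*\tilde G)(\log\tau)=\tau\int e^{-\tau u}\tilde G(-\log u)\,du$. ∎

### B.2 Holomorphic functions

**Lemma 6 (Reversals in a strip).** *Let $0<a<\pi/2$ and $M\ge1$. Set $\Lambda=\log(30M/\epsilon)$ and $R=2+\log(\Lambda/\cos a)$. Let $h$ be holomorphic near the rectangle $[y_0-R,y_1+R]+i[-a,a]$, bounded by $M$ on it, and real on the real axis. Then $h$ has at most $\Lambda(y_1-y_0+2R)/(\pi a)$ reversals with margin $\epsilon$ on $[y_0,y_1]$.*

*Proof.* Let $\chi(y)=\exp(-e^{y-y_1}-e^{y_0-y})$. On the rectangle $|\chi|\le1$, and within distance $2$ of its vertical sides $|\chi|\le e^{-\Lambda}$. On $[y_0,y_1]$ we have $\chi\ge e^{-2}>1/10$.

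Put $\omega=\Lambda/a$. Since $\pi/\omega<2$, we can move each vertical side inward, by less than $2$, to a multiple of $\pi/\omega$. On these new sides, $|\cos\omega y|\ge1$ and $|h\chi|\le\epsilon/30$. On the horizontal sides, $|\cos\omega y|\ge\sinh\Lambda>10M/\epsilon$.

By Rouché's theorem, $h\chi-\frac\epsilon{10}\cos\omega y$ has as many zeros inside as $\cos\omega y$, hence at most $\omega(y_1-y_0+2R)/\pi$. Each reversal of $h$ forces one such zero. ∎

## C The study of reversals

### C.1 Proof of Proposition 1

Apply Lemma 6 to $b(e^y-1)$, using Lemma 2(i). On $[\tau_1,\tau_2]$, the number of reversals is at most

$$CL\log\frac{2L(1+\tau_2)}{1+\tau_1}.\tag{4}$$

This gives the bound on a range of bandwidths. By Lemma 2(iii), there is no reversal on $[\tau_*,\infty)$, and the global bound follows. ∎

The same two facts show that, if $W\ge1$ and $\log W+\log L=o(\log d)$, then

$$\text{there are }o(L\log d)\text{ reversals outside }[W,d^2/W].\tag{5}$$

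For Theorem 1, we may pass to a subsequence along which $\epsilon$ converges. Since $N$ and $N'$ are monotone in $\epsilon$ and $T$ is continuous, it is enough to treat a fixed margin and a margin tending to zero.

### C.2 Proof of Theorem 1 for a fixed margin

**Upper bound.** Take $T<T(\epsilon)$ and $A(T)<\epsilon'<\epsilon$. By Lemmas 1 and 3, uniformly over models and over $\tau\in[\log d,d^2/\log d]$, we have $b(\tau)=(K*G)(\log\tau)+o(1)$ for a step function $|G|\le1$. Lemma 5 with margin $\epsilon'$ bounds the number of reversals in this range by $2\log d/T+O(1)$. We add (5) and let $T\uparrow T(\epsilon)$.

**Lower bound.** Take $T>T(\epsilon)$ and $g(s)=\mathrm{sq}_T(-\log u_s)$. The classifier

$$F(z)=\tfrac12\bigl(1+(2z_1-1)g(s)\bigr)$$

has $\Delta_1=\Delta_{12}=g$. By (3) and Lemma 3(c), both $\beta_1$ and $\beta_1-\beta_2$ equal $H_T(\log\tau)+o(1)$ on the same range. Since $H_T(y+T)=-H_T(y)$ and $A(T)>\epsilon$, both have at least $(2-o(1))\log d/T$ reversals. Let $T\downarrow T(\epsilon)$. ∎

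### C.3 Proof of Theorem 1 for a vanishing margin

By Lemma 4, we must show that $N$ and $N'$ are asymptotic to $\frac4{\pi^2}L\log d$.

**Upper bound.** Fix $a<\pi/2$ and $M=3/\cos^2a$. In Lemma 6, we then have $\Lambda\sim L$ and $R=o(\log d)$. Set $W=C_ae^R$. By (2), the lemma applies to $b(e^y)$ on $[\log W,\,2\log d-\log W]$, and gives at most $2\Lambda\log d/(\pi a)$ reversals. We add (5) and let $a\uparrow\pi/2$.

**Lower bound.** Fix $\gamma\in(0,1)$ and consider $\tau\in[d^\gamma,d^{2-\gamma}]$. Set

$$\omega=\frac2\pi\log\frac1\epsilon,\qquad u_*=d^{\gamma/2-2},\qquad n=\lfloor d/3\rfloor.$$

Note that $\omega\to\infty$ and $\omega=d^{o(1)}$. Define

$$g(s)=\frac{u'(t)}{2t(1-t)}\,e^{-u_*/u(t)}\cos\bigl(\omega\log u(t)\bigr)\quad\text{for }s\le n,$$

and $g(s)=0$ otherwise. Since $u'(t)\le t$ on $[0,1/3]$, we have $|g|\le1$. For the model $F=\frac12+\frac12g(s)(z_1-z_2)$, Lemma 1 gives $2\beta_1=\beta_1-\beta_2=\langle g\rangle_\tau$. Moreover,

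$$Z_1\langle g\rangle_\tau=\frac{d^2}2\,\mathrm{Re}\sum_{s=1}^n\Phi(s/d),\qquad\Phi(t)=u'(t)\,u(t)^{i\omega}e^{-\tau u(t)-u_*/u(t)}.$$

We need this sum to an accuracy finer than $\epsilon$, and we proceed in two steps.

*Step 1: from the sum to an integral.* Let $t_*=(n+\frac12)/d$, and consider the triangle with vertices $0$ and $t_*(1\pm i\tan\frac\pi{12})$. For large $d$, its points satisfy $|t|\le1/2$. From $u=t^2/(1+\sqrt{1-t})^2$ we get $|\arg u|\le\pi/3$, $|t|^2/6\le|u|\le|t|^2$ and $|u'|\le1$ there. Hence

$$|\Phi(t)|\le\exp\Bigl(\frac{\pi\omega}3-\frac{\tau|t|^2}{12}-\frac{u_*}{2|t|^2}\Bigr).$$

Apply the residue theorem to $\pi d\cot(\pi dt)\Phi(t)$. The vertex $0$ causes no difficulty, since $\Phi$ vanishes there to infinite order. As in the Abel–Plana formula, the difference $\sum_{s\le n}\Phi(s/d)-d\int_0^{t_*}\Phi$ is, up to signs, the sum of the integrals of

$$\frac{d\cdot\Phi(t)}{e^{\mp2\pi idt}-1}$$

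over the upper and lower halves of the boundary.

On the vertical side, the denominator has modulus at least $1$ and $|\Phi|\le\exp(\pi\omega/3-cd^\gamma)$. On the slanted sides, with $r=|t|$, the denominator has modulus at least $e^{\pi dr/2}-1\ge dr\,e^{dr/2}$. Furthermore,

$$r^{-1}e^{-u_*/(4r^2)}\le Cd,\qquad\frac{dr}2+\frac{u_*}{4r^2}\ge c(d^2u_*)^{1/3}=cd^{\gamma/6}.$$

The difference is therefore $O\bigl(d\exp(\pi\omega/3-cd^{\gamma/6})\bigr)$. Changing variables to $u$, and extending the integral to infinity at a cost $O(e^{-c\tau})$, we obtain

$$\frac1d\sum_{s\le n}\Phi(s/d)=\int_0^\infty u^{i\omega}e^{-\tau u-u_*/u}\,du+O\bigl(e^{\pi\omega/3-cd^{\gamma/6}}\bigr).$$

*Step 2: removing the cutoff.* The last integral differs from $\Gamma(1+i\omega)\tau^{-1-i\omega}$ by

$$\int_0^\infty u^{i\omega}e^{-\tau u}\bigl(e^{-u_*/u}-1\bigr)du.$$

Rotate the contour to the ray $\arg u=\pi/2-1/\omega$. On this ray, $|u^{i\omega}|=e^{1-\pi\omega/2}$, $\mathrm{Re}\,u\ge|u|/(2\omega)$ and $|e^{-u_*/u}-1|\le2\sqrt{u_*/|u|}$. The difference is thus at most $Ce^{-\pi\omega/2}\sqrt{\omega u_*/\tau}$.

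Now $|\Gamma(1+i\omega)|\ge\sqrt{2\pi\omega}\,e^{-\pi\omega/2}$, while $\tau u_*\le d^{-\gamma/2}$ and $\omega=d^{o(1)}$. The errors in both steps are therefore $o(|\Gamma(1+i\omega)|/\tau)$. With $Z_1\sim2d^3/\tau$, we conclude that, uniformly in $\tau$,

$$\langle g\rangle_\tau=\frac{|\Gamma(1+i\omega)|}4\Bigl(\cos\bigl(\omega\log\tau-\arg\Gamma(1+i\omega)\bigr)+o(1)\Bigr).$$

The ratio $|\Gamma(1+i\omega)|/\epsilon\ge\sqrt{2\pi\omega}$ tends to infinity. Thus $\beta_1$ and $\beta_1-\beta_2$ both have at least $\frac\omega\pi(2-2\gamma)\log d-2$ reversals with margin $\epsilon$. Letting $\gamma\downarrow0$ completes the proof. ∎

## D The study of leaders

We first check that $a_1$ and $a_2$ are well defined. Writing $a_1=1-a$ and $a_2=1+1/a$, we must solve $\log\frac{1+1/a}{1-a}-a-\frac1a=0$. The left-hand side increases from $-\infty$ to $+\infty$ on $(0,1)$, so there is exactly one solution.

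Put $\mu=a_1+a_2-3$, so that $a_1a_2=1+\mu$. With $w=e^v$, a direct computation gives

$$K''+\mu K'=we^{-w}(w-a_1)(w-a_2).$$

This function has integral zero, and its integral over $a_1\le w\le a_2$ is $-\kappa$. Consequently, for $h=K*G$,

$$h''+\mu h'\ge-\kappa\ \text{ if }0\le G\le1,\qquad h''+\mu h'\ge-2\kappa\ \text{ if }|G|\le1.\tag{6}$$

In both cases $|h'+\mu h|\le C$.

**Upper bound in Theorem 2.** By Lemma 2(i) and Cauchy's estimate, the coefficients are $C$-Lipschitz in $\log(1+\tau)$. Points at which different words lead are thus at distance at least $c\epsilon$ in this variable. By Lemma 2(iii), at most one word leads beyond $\tau_*$. So only $O_\epsilon(\log\log d)$ words lead outside $[\log d,d^2/\log d]$.

Let $\bar F_j(s)=\mathbb E_s[F\mid z_j=0]$. Given that one word is deleted, another given word is deleted with probability at most $t$. Hence $|\Delta_{jk}-(\bar F_k-\bar F_j)|\le2t$. By Lemmas 2(ii) and 3(b), uniformly on the remaining range,

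$$(\beta_j-\beta_k)(e^y)=h_j(y)-h_k(y)+o(1),\qquad h_j=K*(1-\bar F_j)^\sharp.$$

Suppose that $n$ distinct words, relabeled $1,\dots,n$, lead at points $y_1<\dots<y_n$ of this range. Then $h_i(y_i)-h_k(y_i)\ge\epsilon':=\epsilon-o(1)$ for $k\ne i$. Set $\delta_i=y_{i+1}-y_i$ and $P_i=(h_i'+\mu h_i)(y_i)$.

Let $\theta$ solve $\theta''=\mu\theta'$ on $[y_i,y_{i+1}]$, with boundary values $0$ and $1$. By (6) and two integrations by parts,

$$\begin{aligned}-\kappa\delta_i&\le\int_{y_i}^{y_{i+1}}\Bigl((1-\theta)(h_i''+\mu h_i')+\theta(h_{i+1}''+\mu h_{i+1}')\Bigr)\\&=P_{i+1}-P_i-\Bigl(\theta'\cdot(h_{i+1}-h_i)\Bigr)\Big|_{y_i}^{y_{i+1}}.\end{aligned}$$

The last boundary term is at least $\epsilon'(\theta'(y_i)+\theta'(y_{i+1}))$. This is at least $2\epsilon'/\delta_i$, because $\theta'$ is positive and convex with integral $1$. Summing over $i$ and using $\sum\delta_i\le2\log d$ gives

$$2\epsilon'\sum_i\frac1{\delta_i}\le2\kappa\log d+C.$$

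By Cauchy–Schwarz, $(n-1)^2\le\sum\delta_i\cdot\sum\delta_i^{-1}\le\log d\,(2\kappa\log d+C)/\epsilon'$, as claimed.

For the ranking by absolute value, use instead $h_i=\pm K*\Delta_i^\sharp$, with the sign of $\beta_i$ at $y_i$. Lemma 3 again gives $h_i(y_i)-h_k(y_i)\ge\epsilon-o(1)$, and the second inequality of (6) applies.

**Lower bound in Theorem 2.** It suffices to consider small $\epsilon$. Fix $\delta>0$, and choose points $y_1,\dots,y_J$ with spacing $\delta$ in $[\log\log d,\,2\log d-\log\log d]$, where $J\sim2\log d/\delta$. Call word $j\le J$ *active at level* $s$ if $a_1\le e^{y_j}u_s\le a_2$. Let $F(z)=1$ if no word active at level $s$ is deleted, and $F(z)=0$ otherwise.

At most $O_\delta(1)$ words are active at each level. A union bound gives $\Delta_j(s)=\mathbf 1\{j\text{ active at }s\}+O_\delta(t)$ for every word $j$. By Lemmas 2(ii) and 3, uniformly on our range,

$$\beta_j(e^y)=h(y-y_j)+o(1)\quad(j\le J),\qquad h(y)=e^{-a_1e^y}-e^{-a_2e^y},$$

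and $\beta_j=o(1)$ for $j>J$.

The function $h$ is positive. Its only critical point is a maximum at $0$, and $h''(0)=-\kappa$. Hence word $j$ leads at $y_j$, both in signed and in absolute value, with margin

$$h(0)-\max\{h(\delta),h(-\delta)\}-o(1)=\tfrac12\kappa\delta^2(1+O(\delta))-o(1).$$

This exceeds $\epsilon$ for $\delta=(1+C\sqrt\epsilon)\sqrt{2\epsilon/\kappa}$ and large $d$. ∎

## E The study of simple models

### E.1 Reversals with a margin

Let $z^{j,1}$ be the all-ones vector, and let $z^{j,0}$ be the same vector with coordinate $j$ set to zero. For $B\ge1$, say that $F$ is *$B$-stable* if

$$\mathbb E_s\bigl[|F(z)-F(z^{j,i})|\ \big|\ z_j=i\bigr]\le B\sqrt t\qquad\text{for all }j,\ i\in\{0,1\},\ 1\le s\le d-1.$$

**Lemma 7 (Stable models).** *If $F$ is $B$-stable and $d\ge C(B/\epsilon)^2$, then $b$ has no reversal with margin $\epsilon$ on $[C(B/\epsilon)^4,\infty)$.*

*Proof.* Let $c_j=F(z^{j,1})-F(z^{j,0})$. Stability gives $|\Delta_j-c_j|\le2B\sqrt t$. It also gives $|\bar F(s)-F(z^{j,1})|\le B\sqrt t+t\le2B\sqrt t$, a bound that is trivial for $s=d$. Hence $|q_F|\le2B(\sqrt t+\sqrt{t'})$. Lemmas 1 and 2(ii), with Jensen's inequality, yield

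$$\bigl|\beta_j-(1-1/d)c_j\bigr|\le CB\bigl(d^{-1/2}+\tau^{-1/4}\bigr).$$

On the stated range, $b$ therefore stays at distance less than $\epsilon$ from a constant. ∎

**Proof of Proposition 2(i).** Given $z_j=i$, a tree follows the same path on $z$ as on $z^{j,i}$ unless one of at most $D$ other words is deleted. This has probability at most $\min(1,2Dt)\le\sqrt{2Dt}$. So forests of depth at most $D$ are $\sqrt{2D}$-stable.

If $d\le CD/\epsilon^2$, the upper bound is Theorem 1. Otherwise, Lemma 7 excludes reversals beyond $CD^2/\epsilon^4$, and (4) leaves only $O_\epsilon(\log\log D)$ reversals outside $[\log D,D^2/\log D]$. This range is central because $d\ge D$. The argument of Section C.2 bounds the number of reversals on it by $(2+o(1))\log D/T(\epsilon)$.

For the lower bound, take $T>T(\epsilon)$ and let $\hat t$ be the fraction of deleted words among words $3,\dots,D$. The classifier

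$$F=\tfrac12\bigl(1+(2z_1-1)\,\mathrm{sq}_T(-\log u(\hat t))\bigr),$$

with the square wave replaced by $1$ when $\hat t=0$, is a tree of depth $D-1$. On the range above, Lemma 3(a) shows that $t\to0$ and $Dt\to\infty$ in probability under $\langle\cdot\rangle_\tau$.

Given $s$, $z_1$ and $z_2$, the count $(D-2)\hat t$ is hypergeometric. Its mean is $(D-2)(s-O(1))/(d-2)$, and its variance is at most its mean. Thus $\hat t/t\to1$ in probability, and $\log(\tau u(\hat t))$ converges in law to $V$ under each of the conditionings defining $\Delta_1$ and $\Delta_{12}$.

As in (3), both $\beta_1$ and $\beta_1-\beta_2$ equal $H_T(\log\tau)+o(1)$. This gives $(2-o(1))\log D/T$ reversals, and we let $T\downarrow T(\epsilon)$. ∎

**Proof of Proposition 3(ii).** The model $(1+f)/2$ takes values in $[0,1]$ and is $\frac12$-Lipschitz. Its word coefficients are half those of $f$.

Condition on $s\le d-1$ and $z_j=i$, and let $\zeta$ be the TF-IDF vector associated with $z^{j,i}$. Let $H=\sum_{l:z_l=0}\zeta_l^2$. Then $\mathbb EH\le s/(d-1)\le2t$, and

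$$\|\phi(x)-\zeta\|^2=2\bigl(1-\sqrt{1-H}\bigr)\le2H.$$

So $(1+f)/2$ is $1$-stable. If $d\le C/\epsilon^2$, Proposition 1 gives at most $CL^2$ reversals. Otherwise, Lemma 7 and (4) give the same bound. ∎

### E.2 Swaps without a margin

By Lemma 1 and Descartes' rule, a nonzero $\beta_j-\beta_k$ has at most as many zeros, counted with multiplicity, as $\Delta_{jk}$ has sign changes. This number is at most $d-2$.

We also use the following observation. Suppose that the functions $\Delta_{jk}$ of a linear family of models form a space of dimension $n+1$, and that each has at most $n$ sign changes. Given $n$ distinct bandwidths, some nonzero element of the space makes $\beta_j-\beta_k$ vanish at all of them. These zeros must be simple, so they are sign changes.

**Proof of Proposition 2(ii).** The function $F$ is a multilinear polynomial of degree at most $D$. The difference of its restrictions to $(z_j,z_k)=(1,0)$ and $(0,1)$ has degree at most $D-1$. Under either conditioning, the other words have the same law, and a monomial of degree $p$ in them has expectation

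$$\prod_{i=0}^{p-1}\frac{d-s-1-i}{d-2-i}.$$

Hence $\Delta_{jk}$ is a polynomial in $s$ of degree at most $D-1$, and has at most $D-1$ sign changes.

For $0\le p\le D-1$, the tree $z_1\prod_{l=3}^{p+2}z_l$ has $\Delta_{12}$ of degree exactly $p$. When $D\le d-1$, these $D$ functions are linearly independent on $\{1,\dots,d-1\}$, and the observation applies. ∎

**Proof of Proposition 3(i).** The upper bound was shown above. Set $\lambda_1=0$ and consider the square matrix of the linear map

$$(\lambda_2,\dots,\lambda_d)\mapsto\bigl(\Delta_{1d}(1),\dots,\Delta_{1d}(d-1)\bigr).$$

Its determinant is a real-analytic function of $\phi(\xi)$ on the positive part of the sphere. We show that it is not identically zero.

Take $\phi(\xi)_l$ proportional to $\eta^l$ and let $\eta\to0$. For nonempty $x$, the value $F(z)$ tends to $\lambda_l$, where $l$ is the first word that is kept. Therefore

$$\Delta_{1d}(s)\to-\sum_{l=2}^d\lambda_l\,\mathbb P_s\bigl(l\text{ is the first word kept}\mid z_1=0,z_d=1\bigr).$$

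This probability is zero for $l>s+1$ and positive for $l=s+1$. The limit matrix is triangular with nonzero diagonal.

The determinant thus vanishes only on a closed null set. Outside this set, linear models realize every function $\Delta_{1d}$, and the observation applies with $n=d-2$. ∎
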